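# THE EXCHANGE RATE BETWEEN STABILITY AND NOISE IN MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

An unstable regression procedure can be smoothed by adding noise to the responses and averaging the refits. Suppose this raises the noise level from $\sigma$ to $\tau\sigma$. Then, at every true model, the risk of the average is at most the risk of the original procedure at level $\tau\sigma$. We ask how stable a procedure with this guarantee can be.

Whatever the procedure and the dimension, it can be given Lipschitz constant $L$, where $1/L+1/\tau=1$. No smaller constant is possible, even for subset selection in orthogonal designs, where averaging gives no finite constant at all. For least squares over an arbitrary set of models, the optimum is reached by inflating the residuals, and the guarantee then holds for each noise vector.

Conversely, every Lipschitz procedure can be converted into one that tolerates more noise, at the same rate of exchange. This bounds the Lipschitz-constrained minimax risk of every parameter set, above and below, by unconstrained minimax risks. Among methods that use the procedure as a black box with few refits, averaging is nearly optimal.

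*AMS subject classifications.* 62J07, 62C20.

*Key words and phrases.* Regression, subset selection, stabilization, Lipschitz estimator, monotone operator, predictive loss.

## 1. Introduction.

**1.1. *The stabilization problem.*** In regression with controlled $X$, the responses form a vector $y=\mu+\varepsilon$ in $\mathbb R^N$, where $\mu$ is the true model and $\varepsilon$ is noise. A *procedure* is a measurable map $f$ from the responses to the $N$ fitted values. With $Z$ standard normal in $\mathbb R^N$, its risk, or expected model error, is
$$R(f,\mu,\sigma)=E\|f(\mu+\sigma Z)-\mu\|^2.$$

Breiman (1996) observed that many procedures react violently to small changes in the data, and that this makes them hard to tune. His most successful remedy was to replace $f$ by
$$f_t(y)=Ef(y+t\sigma Z).$$
We call this *noise averaging*. Its cost can be bounded without knowing anything about $f$. Put $\tau=\sqrt{1+t^2}$. By Jensen's inequality, $g=f_t$ satisfies
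$$R(g,\mu,\sigma)\le R(f,\mu,\tau\sigma)\qquad\text{for all }\mu. \tag{1.1}$$
Thus every risk bound or adaptivity property of $f$ passes to $g$, with $\sigma$ replaced by $\tau\sigma$.

Breiman left the best method of stabilization undetermined. Inequality (1.1) suggests a precise version of that problem:

*How stable can a procedure $g$ be, if it must satisfy (1.1)?*

We measure stability by the Lipschitz constant. Ridge regression has constant at most 1 for every design. Subset selection is discontinuous.

**1.2. *An example.*** Take $N=1$ and the threshold rule $f(y)=yI(|y|\ge\lambda)$. Noise averaging spreads a jump of height $\lambda$ over an interval with length of order $t\sigma$. The resulting slope grows without bound with $\lambda/\sigma$.

Now put $L=\tau/(\tau-1)$ and consider
$$g(y)=\operatorname{sign}(y)\min\{|y|,\ L(|y|-\lambda/\tau)^+\}. \tag{1.2}$$
Its slope is at most $L$, whatever the threshold. We will see that
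$$|g(\mu+\varepsilon)-\mu|\le|f(\mu+\tau\varepsilon)-\mu|$$
for all real $\mu$ and $\varepsilon$. So $g$ satisfies (1.1), for a reason unrelated to Jensen's inequality.

The contrast is greater when the subset size is fixed. Let $N=2$, and let $f$ keep the coordinate with the larger absolute value and set the other to zero. Away from ties, $f_t(cy)/c\to f(y)$ as $c\to\infty$. These rescalings all have the same Lipschitz constant as $f_t$, and their limit has jumps. Hence $f_t$ is not Lipschitz for any $t$.

**1.3. *Residual inflation.*** Formula (1.2) comes from a general recipe. Look for a fit $u$ that is reproduced when its own residuals are multiplied by $\tau$:
$$u=f\big(u+\tau(y-u)\big). \tag{1.3}$$
At a jump of $f$, the right side may be any average of the competing fits.

When $f$ is a least-squares procedure, the solution can be found by perturbing and averaging. The perturbation is a multiple of the current residual. Start with $\bar u_0=y$ and put
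$$u_n=f\big(y+(\tau-1)(y-\bar u_{n-1})\big),\qquad \bar u_n=\frac{u_1+\dots+u_n}{n}. \tag{1.4}$$
Neither random numbers nor an estimate of $\sigma$ are needed.

**1.4. *The exchange rate.*** Throughout, $L$ and $\tau$ are numbers greater than 1 related by
$$\frac1L+\frac1\tau=1. \tag{1.5}$$
Our main result is that *every* procedure has a stabilization which satisfies (1.1) and has Lipschitz constant at most $L$, and that $L$ is the smallest universal constant. For the value $t=1$ used in Breiman's controlled $X$ simulations, $L=2+\sqrt2$.

Equation (1.3) can also be run backwards, to turn stability into tolerance of noise. So (1.5) describes the cost of stability itself, whichever method is used to obtain it.

## 2. Organization of the article.

*Section 3* defines monotone procedures and their residual inflation.

*Section 4* states the exchange between noise and stability in both directions, with its consequence for minimax risk.

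*Section 5* treats least-squares procedures, for which more can be said.

*Section 6* finds the exact cost of stability for a sparse problem with $X^tX=I$. This shows that the constants of Section 4 are sharp.

*Section 7* shows that noise averaging cannot be much improved when the procedure is a black box.

*Section 8* bounds the predictive loss of a stabilized sequence.

*Section 9* lists limitations and open questions. The *Appendix* contains the proofs.

The smoothing effect of averaging on threshold rules was analyzed by Bühlmann and Yu (2002). Soloff, Barber and Willett (2024) proved that bagging stabilizes any algorithm with bounded output, on average over the deleted case. We ask for a bound that holds at every response vector and in every direction. Chakraborty, Luo and Barber (2026) study minimax risk under constraints on the effect of one observation, and construct optimal estimators in several particular problems. In approximation theory, Cohen, DeVore, Petrova and Wojtaszczyk (2022) showed that Lipschitz encoders and decoders attain the entropy rate of any compact subset of a Hilbert space, up to constants. Our comparison is with the whole risk function of an arbitrary procedure, and its constant is exact.

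The operation (1.3) is known in other settings. It is a rescaled Yosida regularization, and Theorem 4.1 amounts to two classical properties of that regularization [Brezis (1973)], read in coordinates centered at the unknown $\mu$. For least squares over a finite set it gives the $Q$-aggregate of Rigollet (2012) and Dai, Rigollet and Zhang (2012). The latter paper also uses greedy averaging similar to (1.4). The penalized form in Section 5 is related to the envelopes of Lasry and Lions (1986) and Carlsson (2019). Formula (1.2) is the firm shrinkage of Gao and Bruce (1997), which also arises from the penalty of Zhang (2010).

What appears to be new is the comparison with the original procedure at a higher noise level. This includes its extension to all procedures, its converse and its optimality. The black-box lower bound also appears to be new.

## 3. Definitions.

**3.1. *Stability.*** A procedure $g$ is *$\ell$-stable* if
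$$\|g(y)-g(y')\|\le\ell\|y-y'\|\qquad\text{for all }y,y'.$$
For a nonempty set $\Theta\subset\mathbb R^N$, let
$$r(\sigma)=\inf_f\sup_{\mu\in\Theta}R(f,\mu,\sigma).$$
Let $r_\ell(\sigma)$ be the same infimum restricted to $\ell$-stable procedures. Inner products are written $(u,v)$.

**3.2. *Monotone procedures.*** A procedure is *monotone* if
$$(f(w)-f(w'),\,w-w')\ge0\qquad\text{for all }w,w'.$$
Suppose $f(w)$ minimizes $\|w-u\|^2+p(u)$, where the penalty $p$ does not depend on $w$ and may take the value $+\infty$. Adding the two inequalities that express optimality at $w$ and at $w'$ shows that $f$ is monotone. No convexity is needed.

In particular, a *least-squares procedure*, which selects a nearest point of a nonempty closed set $\mathscr U$, is monotone. This covers regularization procedures as Breiman defined them: best subsets, best trees of a given size, best networks of a given size, and so on. Greedy approximations to these need not be monotone.

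Under normal noise, the posterior mean for a finitely supported prior is also monotone. Its derivative is the posterior covariance matrix divided by the noise variance.

**3.3. *Residual inflation.*** A set $F$ of pairs $[w,u]$ is monotone if $(u-u',w-w')\ge0$ for any two of its members. The graph of a monotone procedure is contained in a maximal monotone set $F$. Fix such a set. For a least-squares procedure we take the subdifferential of the convex function
$$w\mapsto\max_{u\in\mathscr U}\{(w,u)-\|u\|^2/2\}.$$
In that case $[w,u]\in F$ exactly when $u$ is a convex combination of nearest points to $w$.

The theorem of Minty (1962) says that, for maximal monotone $F$ and $c>0$, the map $[w,u]\mapsto w+cu$ is a bijection from $F$ onto $\mathbb R^N$. See Bauschke and Combettes (2017) for this background.

DEFINITION 3.1. The *residual inflation* of a monotone procedure is the map $g(y)=u$, where $[w,u]$ is the unique member of $F$ with
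$$y=\frac w\tau+\frac uL. \tag{3.1}$$

Equation (3.1) says that $w=u+\tau(y-u)$, so this is the precise form of (1.3). For the threshold rule, $F$ is the graph with its two jumps filled in, and $g$ is given by (1.2).

## 4. From noise to stability and back.

**4.1. *Stabilizing a procedure.*** The first result involves no probability.

THEOREM 4.1. *The residual inflation $g$ of a monotone procedure $f$ is $L$-stable. For all $\mu,\varepsilon\in\mathbb R^N$,*
$$\|g(\mu+\varepsilon)-\mu\|^2+\|g(\mu+\varepsilon)-f(\mu+\tau\varepsilon)\|^2\le\|f(\mu+\tau\varepsilon)-\mu\|^2. \tag{4.1}$$

The noise may be dependent, heavy tailed or adversarial, and $\mu$ need not belong to the model class. Under normal noise, monotonicity can be dropped.

THEOREM 4.2. *For every procedure $f$ and every $\sigma>0$, there is an $L$-stable procedure $g$ such that*
$$R(g,\mu,\sigma)\le R(f,\mu,\tau\sigma)\qquad\text{for all }\mu\in\mathbb R^N.$$

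The proof applies Theorem 4.1 to Bayes rules and then uses the separation argument behind the complete class theorem [Wald (1950)]. The result covers stepwise regression, CART and trained networks, together with any data-driven tuning.

**4.2. *The converse.*** A procedure whose constant is less than $L$ can be converted into one that works at noise level $\tau\sigma$.

THEOREM 4.3. *Let $g$ be $\ell$-stable with $\ell<L$. There is a procedure $f$ such that, for all $\mu,\varepsilon\in\mathbb R^N$,*
$$\|f(\mu+\tau\varepsilon)-\mu\|\le\frac{\|g(\mu+\varepsilon)-\mu\|}{1-\ell/L}.$$

Combining the two directions gives bounds for any parameter set.

COROLLARY 4.4. *For every $\Theta$, every $L>1$ and every $0<\delta\le1$,*
$$\delta^2\,r\!\left(\frac{L\sigma}{L-1+\delta}\right)\le r_L(\sigma)\le r\!\left(\frac{L\sigma}{L-1}\right). \tag{4.2}$$
*If $\Theta$ is star-shaped, then $r_L(\sigma)\le\{L/(L-1)\}^2r(\sigma)$.*

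The star-shaped case includes sparse regression with any design, low-rank matrices and tensors, and trees with a given number of terminal nodes. In all of these, a 2-stable procedure comes within a factor of 4 of the minimax risk. The factor tends to 1 as $L$ grows, uniformly in the problem.

At the other extreme are sequences of problems in which a normalized minimax risk tends to zero below a critical noise level $\sigma_c$ and stays bounded away from zero above it. By (4.2), the critical level for $L$-stable procedures is then exactly $(1-1/L)\sigma_c$.

## 5. Least-squares procedures.

Breiman distinguished stabilization by averaging from stabilization by a change of structure. Residual inflation can be described in both ways. For a distribution $\theta$ on $\mathscr U$ with mean $u$, its variance is $\int\|v-u\|^2\theta(dv)$. Let $V(u)$ be the infimum of this variance over finitely supported $\theta$ with mean $u$, and put $V(u)=\infty$ if there are none.

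THEOREM 5.1. *Let $f$ be a least-squares procedure for $\mathscr U$, and let $g$ be its residual inflation.*

(a) *The averages in (1.4) satisfy*
$$\|\bar u_n-g(y)\|^2\le C_\tau\|y-f(y)\|^2/n,$$
*where $C_\tau$ depends only on $\tau$.*

(b) *The vector $g(y)$ is the unique minimizer of $\|y-u\|^2+V(u)/\tau$.*

(c) *For all $\mu$ and $\varepsilon$,*
$$\|g(\mu+\varepsilon)-\mu\|^2\le L\int_{1/\tau}^1\|f(\mu+\varepsilon/x)-\mu\|^2\,dx. \tag{5.1}$$

(d) *Suppose $\mathscr U$ is not convex. If an $\ell$-stable procedure $h$ satisfies $\|h(\mu+\varepsilon)-\mu\|\le\|f(\mu+\tau\varepsilon)-\mu\|$ for all $\mu$ and $\varepsilon$, then $\ell\ge L$.*

By (a), the iteration converges at the Monte Carlo rate, with no dependence on the dimension beyond the residual sum of squares. The right side of (5.1) is an average of the errors of $f$ over noise multipliers between 1 and $\tau$. These errors are nondecreasing in the multiplier, so (5.1) sharpens the error bound in (4.1).

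Part (d) gives a dichotomy. Least squares over a convex set is already 1-stable. For every other closed set, the best constant compatible with the comparison for each noise vector is exactly $L$.

## 6. The $X^tX=I$ case.

We now show that $L$ remains optimal when only risks are compared. Take $N$ orthonormal variables, and identify $\mu$ with the coefficient vector. Put $\lambda_N=\sqrt{2\log N}$. For fixed $\alpha>0$, let
$$\Theta_N=\{\alpha\sigma\lambda_Ne_j:\ j=1,\dots,N\},$$
where the $e_j$ are the coordinate vectors. Thus there is one nonzero coefficient, in an unknown position.

THEOREM 6.1. *Fix $L$, $\alpha$ and $\sigma$, and let $N\to\infty$.*

(a) *The $L$-stable minimax risk over $\Theta_N$ satisfies*
$$\frac{r_L(\sigma)}{2\sigma^2\log N}\to\Big[\min\big\{\alpha,\ (L-(L-1)\alpha)^+\big\}\Big]^2. \tag{6.1}$$
*Rule (1.2) with $\lambda=\tau\sigma\lambda_N$, applied to each coordinate, attains this limit for every $\alpha$.*

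(b) *If $0<s<\alpha\sigma$, the risk on $\Theta_N$ of the best one-variable subset fit at noise level $s$ tends to $s^2$.*

Take $1<\ell<L$, and choose $\alpha$ with $\tau<\alpha<\ell/(\ell-1)$. By (b), subset selection has bounded risk on $\Theta_N$ at noise level $\tau\sigma$. By (a), every $\ell$-stable procedure has maximum risk at least a constant times $\log N$ at noise level $\sigma$.

Therefore *Theorem 4.2 is false for every constant below $L$, even if its right side is multiplied by an arbitrary fixed factor.* The same argument with $s=\sigma$ shows that no universal constant exists without an increase in the noise level. The lower bound in (6.1) is obtained from (4.2), so the factor $\delta^2$ there is also sharp.

## 7. Black-box stabilization.

Noise averaging needs only the ability to refit. So does (1.4), but its proof uses monotonicity. We show that some such assumption is unavoidable.

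A *stabilizer* assigns a procedure $g_f$ to each procedure $f$. Say that it *uses $q$ refits* if there is a single measurable algorithm, possibly randomized, with the following property. Given $y$, it evaluates $f$ at no more than $q$ adaptively chosen points. With probability at least $0.9$, it returns a vector within $\sigma\sqrt N/10$ of $g_f(y)$.

We weaken (1.1) to
$$R(g_f,\mu,\sigma)\le R(f,\mu,\tau\sigma)+N\sigma^2/200\qquad\text{for all }f,\mu. \tag{7.1}$$

THEOREM 7.1. *There are positive constants $c$, $C$ and $N_0$, depending only on $\tau$, such that the following hold for $N\ge N_0$.*

(a) *Suppose a stabilizer satisfies (7.1), uses $q\ge2$ refits, and makes every $g_f$ $\ell$-stable. Then*
$$\ell\ge c\sqrt{N/\log q}.$$

(b) *Noise averaging, applied after truncating the residuals of $f$, satisfies (7.1) with $q\le C$ and $\ell\le C\sqrt N$.*

With polynomially many refits, no general method improves on the order $\sqrt N$ by more than a factor of order $\sqrt{\log N}$. The constant in Theorem 4.2 requires exponentially many refits in the worst case. Related lower bounds, for locally repairing the Lipschitz property of functions on discrete domains, were proved by Jha and Raskhodnikova (2013).

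## 8. Predictive loss.

The original reason for stabilizing was to make tuning easier. Let $g_1,\dots,g_K$ be $L$-stable, let $y=\mu+\sigma Z$, and put
$$\mathrm{PE}(s)=N\sigma^2+\|g_s(y)-\mu\|^2,\qquad \mathrm{PE}^*=\min_s\mathrm{PE}(s).$$
Here $\mathrm{PE}^*$ is the prediction error of Breiman's crystal ball choice.

For a Lipschitz procedure, his tiny bootstrap exists almost everywhere and equals the divergence term of Stein (1981). It selects the index $\hat s$ minimizing
$$\widehat{\mathrm{PE}}(s)=\|y-g_s(y)\|^2+2\sigma^2\operatorname{div}g_s(y).$$
The predictive loss is $\mathrm{PL}=\mathrm{PE}(\hat s)-\mathrm{PE}^*$. It is known that Lipschitz procedures can be tuned in this way [Bellec and Zhang (2021)]. We record a convenient form.

PROPOSITION 8.1. *If $16L^2\log(2K)\le N$, then*
$$E(\mathrm{PL})\le16L\sigma\sqrt{E(\mathrm{PE}^*)\log(2K)}.$$

Since $\mathrm{PE}^*\ge N\sigma^2$, the ratio $E(\mathrm{PL})/E(\mathrm{PE}^*)$ is at most $16L\sqrt{\log(2K)/N}$.

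Suppose now that the $g_s$ are the residual inflations of a regularized sequence $f_1,\dots,f_K$. Inequality (4.1) holds for all $s$ with the same noise vector. Hence
$$\mathrm{PE}^*\le N\sigma^2+\min_s\|f_s(\mu+\tau\sigma Z)-\mu\|^2.$$
Up to the bound in Proposition 8.1, the tuned and stabilized predictor therefore has expected model error no greater than that of the crystal ball for the original sequence at noise level $\tau\sigma$.

## 9. Concluding remarks.

Instability is needed for accuracy only when accuracy would be lost under a modest increase in the noise. Theorems 4.2 and 4.3 make this statement precise in both directions. For least-squares procedures, the optimal stabilization is an average of refits to data perturbed by their own residuals.

We have matched the general guarantee (1.1) for noise averaging. Its actual risk in a particular problem may be lower, and we do not claim that residual inflation always improves on it. No simulations are reported here. The two methods can be combined, since a noise average of a least-squares procedure is again monotone.

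The results concern changes in the responses, and fitted values at a fixed design. The averages in (1.4) can be evaluated at new points, but our bounds do not apply there. Exact least squares may also be expensive. By Theorem 7.1, an efficient version for stepwise selection or CART would have to use their particular structure.

Three questions remain. We do not know whether (1.5) has an analogue for random $X$. The two sides of (4.2) can be far apart when $r$ rises abruptly just below $L\sigma/(L-1)$. And we do not know whether the bound $\sqrt{N/\log q}$ can be attained for intermediate values of $q$.

## APPENDIX

### A1. Proofs for Section 4.

*Proof of Theorem 4.1.* Let $[w,u]$ and $[w',u']$ correspond to $y$ and $y'$ under (3.1). By monotonicity,
$$(u-u',y-y')=\frac{(u-u',w-w')}\tau+\frac{\|u-u'\|^2}L\ge\frac{\|u-u'\|^2}L.$$
The Cauchy–Schwarz inequality gives $L$-stability.

Now let $y=\mu+\varepsilon$, $w_0=\mu+\tau\varepsilon$ and $u_0=f(w_0)$. From (3.1),
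$$w-w_0=-(\tau-1)(u-\mu).$$
Both $[w,u]$ and $[w_0,u_0]$ belong to $F$, so $(u-u_0,u-\mu)\le0$. Inequality (4.1) follows from
$$\|u_0-\mu\|^2=\|u-\mu\|^2+\|u-u_0\|^2-2(u-u_0,u-\mu).\qquad\square$$

*Proof of Theorem 4.2.* Put $b(\mu)=R(f,\mu,\tau\sigma)$ and $D=\{\mu:b(\mu)<\infty\}$. We may assume that $D$ is nonempty.

Let $\mathscr G$ be the convex set of $L$-stable procedures, with the topology of locally uniform convergence. For each $\mu$, the function $g\mapsto R(g,\mu,\sigma)$ is finite and convex on $\mathscr G$. It is lower semicontinuous by Fatou's lemma. Moreover,
$$\|g(\mu)-\mu\|\le R(g,\mu,\sigma)^{1/2}+L\sigma\sqrt N.$$
By the Arzelà–Ascoli theorem, its sublevel sets are compact. It therefore suffices to satisfy the required inequalities on an arbitrary finite set $\{\mu_1,\dots,\mu_m\}\subset D$.

Let $S$ consist of the vectors $x\in\mathbb R^m$ for which some $g\in\mathscr G$ has $R(g,\mu_i,\sigma)\le x_i$ for all $i$. This set is nonempty and convex. It is closed by the compactness and semicontinuity just noted.

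Suppose $(b(\mu_i))_{i\le m}\notin S$. Then a hyperplane strictly separates this point from $S$. Since $S$ is closed under increasing any coordinate, the normal vector can be taken to be a probability vector $\pi$. Thus
$$\sum_i\pi_ib(\mu_i)<\inf_{g\in\mathscr G}\sum_i\pi_iR(g,\mu_i,\sigma). \tag{A.1}$$

Let $f_\pi$ be the posterior mean for the prior $\pi$ at noise level $\tau\sigma$. It is monotone, so its residual inflation $g_\pi$ belongs to $\mathscr G$. Theorem 4.1 and the Bayes property of $f_\pi$ give
$$\sum_i\pi_iR(g_\pi,\mu_i,\sigma)\le\sum_i\pi_iR(f_\pi,\mu_i,\tau\sigma)\le\sum_i\pi_ib(\mu_i).$$
This contradicts (A.1). $\square$

*Proof of Theorem 4.3.* For each $w$, the map $u\mapsto g(w/\tau+u/L)$ is a contraction with constant $\ell/L$. Let $f(w)$ be its fixed point, which depends continuously on $w$. If $w=\mu+\tau\varepsilon$ and $u=f(w)$, then
$$u=g\left(\mu+\varepsilon+\frac{u-\mu}L\right).$$
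Hence $\|u-\mu\|\le\|g(\mu+\varepsilon)-\mu\|+(\ell/L)\|u-\mu\|$. $\square$

*Proof of Corollary 4.4.* The upper bound follows from Theorem 4.2. The lower bound is immediate for $\delta=1$. For $\delta<1$, the numbers $L/(1-\delta)$ and $L/(L-1+\delta)$ satisfy (1.5). Apply Theorem 4.3 with this pair to an $L$-stable procedure. The denominator in that theorem is then $\delta$.

If $\Theta$ is star-shaped, translate it so that $\Theta/\tau\subset\Theta$. By rescaling, the minimax risk over $\Theta$ at level $\tau\sigma$ is $\tau^2$ times the minimax risk over $\Theta/\tau$ at level $\sigma$. So $r(\tau\sigma)\le\tau^2r(\sigma)$. $\square$

### A2. Proof of Theorem 5.1.

Fix $y$. Write $u=g(y)$, $w=u+\tau(y-u)$ and $\rho=\|y-f(y)\|$.

(a) Inequality (4.1), with $\mu=y$ and $\varepsilon=0$, gives $\|y-u\|\le\rho$ and $\|f(y)-u\|\le\rho$. Consequently,
$$\|w-u\|\le\tau\rho,\qquad\operatorname{dist}(w,\mathscr U)\le\rho+\|w-y\|\le\tau\rho.$$
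Let $w_{n+1}$ be the argument of $f$ that produces $u_{n+1}$. Then $w_{n+1}-w=-(\tau-1)(\bar u_n-u)$, so monotonicity gives
$$(u_{n+1}-u,\ \bar u_n-u)\le0.$$

We now argue as in Blackwell (1956). Put $S_n=n^2\|\bar u_n-u\|^2$. Then $S_1\le\rho^2$ and $S_{n+1}\le S_n+\|u_{n+1}-u\|^2$. Also,
$$\|u_{n+1}-u\|\le\operatorname{dist}(w_{n+1},\mathscr U)+\|w_{n+1}-u\|\le2\tau\rho+2(\tau-1)\sqrt{S_n}/n.$$
Therefore
$$S_{n+1}\le\left(1+\frac{8(\tau-1)^2}{n^2}\right)S_n+8\tau^2\rho^2.$$
Since $8\sum n^{-2}<14$, iteration gives $S_n\le8\tau^2e^{14(\tau-1)^2}n\rho^2$.

(b) By subsection 3.3, $u$ is the mean of a finitely supported distribution $\theta$ on the nearest points to $w$. Call its variance $v_0$. Let $\theta'$ be any finitely supported distribution on $\mathscr U$, with mean $u'$ and variance $v_1$. Comparing mean squared distances from $w$ gives
$$\|w-u'\|^2+v_1\ge\|w-u\|^2+v_0.$$
Since $w-u=\tau(y-u)$,
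$$\|y-u'\|^2-\|y-u\|^2=\frac{\|w-u'\|^2-\|w-u\|^2}\tau+\frac{\|u'-u\|^2}L.$$
Together these yield
$$\|y-u'\|^2+\frac{v_1}\tau\ge\|y-u\|^2+\frac{v_0}\tau+\frac{\|u'-u\|^2}L.$$
Thus $V(u)=v_0$, and $u$ is the unique minimizer.

(c) Let $y=\mu+\varepsilon$. For $x>0$, define
$$\Psi(x)=\max_{v\in\mathscr U}\{2(\varepsilon,v-\mu)-x\|v-\mu\|^2\}.$$
The maximum is attained at $f(\mu+\varepsilon/x)$. So $\Psi$ is convex, with subgradient $-\|f(\mu+\varepsilon/x)-\mu\|^2$ at $x$. The integrand in (5.1) is therefore nonincreasing, and its integral is $\Psi(1/\tau)-\Psi(1)$.

Compare $u$ with $f(y)$ in (b), and note that $V(f(y))=0$. This gives
$$\begin{aligned}
\|\varepsilon\|^2-\Psi(1)&\ge\|y-u\|^2+v_0/\tau\\
&=\|\varepsilon\|^2-\int\Big\{2(\varepsilon,v-\mu)-\frac{\|v-\mu\|^2}\tau\Big\}\theta(dv)+\frac{\|u-\mu\|^2}L\\
&\ge\|\varepsilon\|^2-\Psi(1/\tau)+\frac{\|u-\mu\|^2}L,
\end{aligned}$$
which is (5.1).

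(d) The Bunt–Motzkin theorem states that a closed subset of $\mathbb R^N$ is convex if every point has a unique nearest point in it [see Bauschke and Combettes (2017)]. So some point $z$ has two nearest points $a\ne b$ in $\mathscr U$.

For $0<s<1$, the unique nearest point to $a+s(z-a)$ is $a$. The assumption on $h$, with $\mu=a$, then forces $h(a+s(z-a)/\tau)=a$. In the same way, $h(b+s(z-b)/\tau)=b$. The two arguments of $h$ differ by $(1-s/\tau)(a-b)$. Hence $\ell\ge(1-s/\tau)^{-1}$, and we let $s\uparrow1$. $\square$

### A3. Computations in the $X^tX=I$ case.

Take $\sigma=1$ and write $a=\alpha\lambda_N$.

*Lower bound in Theorem 6.1(a).* We first recall the standard single-spike bound: for fixed $s>\alpha$,
$$r(s)\ge(1-o(1))a^2. \tag{A.2}$$
Put the uniform prior on $\Theta_N$, and suppose that $\mu=ae_1$. The posterior probability $p_1$ of the true position satisfies
$$p_1\le\exp\Big\{\frac a{s^2}\Big(y_1-\max_{j>1}y_j\Big)\Big\}.$$
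In probability, $y_1/\lambda_N\to\alpha$ and $\max_{j>1}y_j/\lambda_N\to s$. Thus $p_1\to0$. By symmetry, the Bayes risk is at least $a^2E(1-p_1)^2$. This proves (A.2).

Now use (4.2) with any $0<\delta\le1$ satisfying $\delta<L/\alpha-(L-1)$. Then $L/(L-1+\delta)>\alpha$, and so
$$\liminf r_L(1)/\lambda_N^2\ge\delta^2\alpha^2.$$
The supremum over such $\delta$ is the right side of (6.1). If there is no such $\delta$, that right side is zero.

*Upper bound in Theorem 6.1(a).* Let $g$ be the scalar rule (1.2) with $\lambda=\tau\lambda_N$. Applied to each coordinate, it is $L$-stable. Since $|g(y)|\le L(|y|-\lambda_N)^+$, the zero coefficients contribute at most
$$NL^2E\{(|Z_1|-\lambda_N)^+\}^2\le4NL^2\phi(\lambda_N)/\lambda_N^3\to0,$$
where $\phi$ is the standard normal density. For the nonzero coefficient, the root mean squared error differs by at most $L$ from
$$|g(a)-a|=\lambda_N\min\{\alpha,(L-(L-1)\alpha)^+\}.$$

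*Proof of Theorem 6.1(b).* Let $\mu=ae_1$ and $\eta=(\alpha/s-1)/2>0$. The correct variable is selected whenever $|Z_1|<\eta\lambda_N$ and $\max_{j>1}|Z_j|<(1+\eta)\lambda_N$. So the probability of a wrong selection is at most $2N^{-\eta^2}+2N^{-2\eta}$.

The loss is $s^2Z_1^2$ after a correct selection. It is always at most $a^2+s^2\max_jZ_j^2$, which has root mean square $O(\log N)$. By the Cauchy–Schwarz inequality, wrong selections contribute $o(1)$ to the risk. $\square$

### A4. Proof of Theorem 7.1.

Take $\sigma=1$.

(a) We hide a region in which $f$ is very accurate. Put
$$B=500\tau^3,\qquad\Delta=(B+3)\sqrt{8\log(10q)}.$$
It suffices to prove that $\ell\Delta\ge0.08\sqrt N$.

When $f$ is the identity, (7.1) bounds the risk of $g_f$ by a constant $R_0$. Then $\|\mu-\mu'\|\le\ell\|\mu-\mu'\|+2\sqrt{R_0}$ for all $\mu,\mu'$, which forces $\ell\ge1$. We may therefore assume that $\Delta\le\sqrt N$.

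For $b\in\mathbb R^N$ and a unit vector $v$, define
$$S=\{w:\|w-b\|\le B\sqrt N,\ (w-b,v)\le B\}.$$
Let $f(w)=b$ on $S$ and $f(w)=w$ elsewhere. Markov's inequality gives $P(b+\tau Z\notin S)\le2\tau^2/B^2$. Since $E\|Z\|^4\le3N^2$, the Cauchy–Schwarz inequality gives
$$R(f,b,\tau)\le\sqrt6\,\tau^3N/B\le N/200.$$
By (7.1) and Markov's inequality, $\|g_f(b+Z)-b\|^2\le N/10$ with probability at least $0.9$.

Run the algorithm for this $f$ at $y'=b+Z+\Delta v$, and call its output $A$. By stability and the accuracy of the algorithm, for every $b$ and $v$,
$$P\big(\|A-b\|\le\ell\Delta+0.42\sqrt N\big)\ge0.8. \tag{A.3}$$

Now let $v$ be uniform on the unit sphere and let $b$ be $N(0,\kappa^2I)$, with $b$, $v$ and $Z$ independent. As $\kappa\to\infty$, the total variation distance between the laws of $(y',Z,v)$ and $(b,Z,v)$ tends to zero. Choose $\kappa$ to make it at most $0.01$. At this cost in probability, we may treat $y'$, $Z$ and $v$ as independent, with $b=y'-Z-\Delta v$.

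Consider a second run at $y'$, with the same random seed but with the identity in place of $f$. Its query points $w_1,\dots,w_q$ and its output $A_0$ depend only on $y'$ and the seed. If no $w_i$ lies in $S$, the two runs coincide.

For large $N$, with probability at least $0.99$, we have $\|Z\|\le2\sqrt N$ and $|(Z,v)|\le3$. On this event, $w_i\in S$ implies
$$\|w_i-y'\|\le(B+3)\sqrt N,\qquad(w_i-y',v)\le B+3-\Delta\le-\Delta/2. \tag{A.4}$$
For a fixed unit vector $e$ and $x\ge0$, the spherical cap bound is $P((e,v)\le-x)\le e^{-Nx^2/2}$. So the probability of (A.4) is at most
$$\exp\left\{-\frac{\Delta^2}{8(B+3)^2}\right\}=\frac1{10q}$$
for each $i$. Hence $A=A_0$ with probability at least $0.89$.

Finally, $A_0-b=(A_0-y'+\Delta v)+Z$, and the first term is independent of $Z$. Among balls of a given radius, the centered ball has the largest standard normal measure. Thus, for large $N$,
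$$P(\|A_0-b\|<\sqrt N/2)\le P(\|Z\|<\sqrt N/2)\le0.01.$$
Allowing for the total variation error, $P(\|A-b\|\ge\sqrt N/2)\ge0.87$. This event must intersect the event in (A.3), and so $\ell\Delta\ge0.08\sqrt N$.

(b) Let $\tilde f(w)$ be the projection of $f(w)$ onto the ball with center $w$ and radius $2\tau\sqrt N$. Take $w=\mu+\tau Z$. If $\|Z\|\le2\sqrt N$, the ball contains $\mu$, so the projection does not increase the error. Otherwise the new error is at most $2\tau\|Z\|$. The risk therefore increases by at most
$$4\tau^2E\big[\|Z\|^2I(\|Z\|>2\sqrt N)\big]=o(1).$$

Put $d(w)=\tilde f(w)-w$ and $t=\sqrt{\tau^2-1}$. The noise average of $\tilde f$ is $g_f(y)=y+Ed(y+tZ)$. By Jensen's inequality, it satisfies (7.1) for large $N$.

The derivative of $g_f$ in a unit direction $e$ is $e+t^{-1}E[(Z,e)\,d(y+tZ)]$. This has norm at most $1+2\tau\sqrt N/t$. An average of $q$ independent values of $d(y+tZ)$ has mean squared error at most $4\tau^2N/q$. By Markov's inequality, $q=\lceil4000\tau^2\rceil$ refits suffice. $\square$

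### A5. Proof of Proposition 8.1.

Take $\sigma=1$. Put
$$h_s(z)=g_s(\mu+z)-\mu,\qquad D_s=(Z,h_s(Z))-\operatorname{div}h_s(Z).$$
For $|\gamma|\le1/(2L)$, the map $z\mapsto z+\gamma h_s(z)$ is a bi-Lipschitz bijection with positive Jacobian. A change of variables, which is the finite-dimensional case of the formula of Ramer (1974), gives
$$E\Big[\det(I+\gamma\nabla h_s)\exp\{-\gamma(Z,h_s)-\gamma^2\|h_s\|^2/2\}\Big]=1.$$

For complex $|x|\le1/2$ we have $|\log(1+x)-x|\le|x|^2$. Applied to the eigenvalues, this yields
$$\log\det(I+\gamma\nabla h_s)\ge\gamma\operatorname{div}h_s-\gamma^2L^2N.$$
Since $L^2N+\|h_s\|^2/2\le L^2\mathrm{PE}(s)$,
$$E\exp\{-\gamma D_s-\gamma^2L^2\mathrm{PE}(s)\}\le1.$$
Take $0<\gamma\le1/(4L^2)$ and put $W=\max_s\{|D_s|-\gamma L^2\mathrm{PE}(s)\}$. Summing over $s$ and both signs gives $Ee^{\gamma W}\le2K$. Hence $EW\le\log(2K)/\gamma$.

Now $\widehat{\mathrm{PE}}(s)=\mathrm{PE}(s)+\|Z\|^2-N-2D_s$. If $s^*$ minimizes $\mathrm{PE}$, it follows that
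$$\mathrm{PL}\le2|D_{\hat s}|+2|D_{s^*}|\le4W+2\gamma L^2(2\mathrm{PE}^*+\mathrm{PL}).$$
Since $2\gamma L^2\le1/2$,
$$E(\mathrm{PL})\le8\log(2K)/\gamma+8\gamma L^2E(\mathrm{PE}^*).$$
Choose $\gamma=L^{-1}\{\log(2K)/E(\mathrm{PE}^*)\}^{1/2}$. This is allowed because $E(\mathrm{PE}^*)\ge N\ge16L^2\log(2K)$. $\square$
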